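# Shrinking the Neighborhood of Safeguarded Stochastic Polyak Step Sizes: A Sharp Trade-off Without Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex $G$-Lipschitz finite sums, the safeguarded stochastic Polyak step size of Oikonomou and Loizou, with safeguard $G^2$, guarantees an error of $GD/\sqrt T+\sigma^2$. Here $D$ is the unknown distance to a solution, and $\sigma^2$ measures the gap between the optimal losses and their known lower bounds. We determine how far the second term can be reduced, and at what cost to the first.

We give an anytime method, with the same oracle and the same arbitrary safeguard, that multiplies the neighborhood by $O(T^{-1/2})$ while keeping the leading constant arbitrarily close to one. We then consider all guarantees of the form $(AGD+s\sigma^2)/\sqrt T$ and find the best $A$, up to absolute constants, for every $s$ and $T$. The constants are sharp at both ends: $A\to1$ as $s,T\to\infty$, and $A\sim\sqrt{2\log(1/s)}$ when $s\to0$ with $\log(1/s)=o(T)$. Thus $\sigma^2/\sqrt T$ is the smallest order of neighborhood compatible with an optimization term of order $GD/\sqrt T$.

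## 1 Introduction

Polyak-type methods choose their learning rate from function values. On non-smooth convex problems, this lets them adapt to the distance to a solution with no logarithmic loss. In the stochastic setting, however, the ideal rule needs the loss of every sample at a solution. If only lower bounds are available, the usual guarantees contain an error that never decays. This paper studies the cost of removing that error.

**Problem Setup and Main Algorithms.** Consider

$$
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big],
$$

where each $f_i$ is convex, $G$-Lipschitz and bounded below by a known number $\ell_i^*$. We assume that a minimizer $x^*$ exists, and write

$$
h_i=f_i-\ell_i^*\ge0,\qquad D=\|x^0-x^*\|,\qquad \hat\sigma^2=\mathbb E_i h_i(x^*),\qquad \sigma^2=\big(\mathbb E_i h_i(x^*)^2\big)^{1/2}.
$$

Fix subgradient selections $g_i(x)\in\partial f_i(x)$. At iteration $t$, a method queries a point $x^t$ and receives $h_{i_t}(x^t)$ and $g^t=g_{i_t}(x^t)$. The indices $i_t$ are independent and uniform. Let $\bar x^T=\frac1T\sum_{t<T}x^t$.

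Oikonomou and Loizou (2025) equip the stochastic subgradient method (SSM) with a safeguard $M>0$:

$$
x^{t+1}=x^t-\frac{h_{i_t}(x^t)}{\max\{\|g^t\|^2,M\}}\,g^t. \tag{SPS-safe}
$$

With $G_M=\max\{G,\sqrt M\}$, their main result (their Theorem 3.1) is

$$
\mathbb E[f(\bar x^T)-f(x^*)]\le\frac{G_MD}{\sqrt T}+\frac{G_M}{\sqrt M}\,\sigma^2. \tag{1}
$$

They leave open whether a fully adaptive safeguard without a floor can give exact convergence.

**Prior non-smooth Polyak-type Results.** The bound $GD/\sqrt T$ holds under interpolation (Loizou et al., 2021), and also when all the values $f_i(x^*)$ are given (Garrigos et al., 2023). Orabona and D'Orazio (2025) analyze the capped rule SPS$_{\max}$ without either assumption. Their bound has a neighborhood of order at least $\hat\sigma^2$.

Model-based analyses of the capped rule give $D^2/(2\gamma_bT)+\gamma_bG^2/2$ (Asi and Duchi, 2019; Cesari and Colomboni, 2026). This has optimal order only if the cap $\gamma_b$ is tuned to $D$. The general convex guarantees for the decreasing rules of Orvieto et al. (2022) and Jiang and Stich (2023) involve a bound on the iterates. For deterministic problems, Hazan and Kakade (2019) work from a lower bound at the cost of a logarithmic factor.

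| Work | Extra input | Expected error |
|---|---|---|
| Garrigos et al. (2023) | all $f_i(x^*)$ | $GD/\sqrt T$ |
| McMahan and Orabona (2014) | a radius $r$ | $O\big(G(D+r)\sqrt{\log(e+D/r)/T}\big)$ |
| Oikonomou and Loizou (2025) | lower bounds | $GD/\sqrt T+\sigma^2$ |
| **Theorem 3.1** | lower bounds | $\big((1+\delta)GD+O(\delta^{-4})\sigma^2\big)/\sqrt T$ |
| **Theorem 3.2**, $s=1$ | lower bounds, $T$ | $(17GD+\hat\sigma^2)/\sqrt T$ |

*Table 1: Guarantees for known $G$ and unknown $D$, with $\delta\in(0,1]$ arbitrary. Like (1), Theorem 3.1 also covers unknown $G$.*

**Limitations and our remedy.** Each earlier guarantee needs information about the solution, leaves a neighborhood, or loses the linear dependence on $D$. We use SPS$_{safe}$ to find an anchor point, and then learn a multiplier for the safeguarded Polyak ratio at that point. The multiplier follows a betting rule whose stake is quadratic in the wealth. The loss lower bounds keep this rule stable.

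### 1.1 Main Contributions

**⋄ A vanishing neighborhood with almost the same leading term.** Under the assumptions of (1), we multiply its neighborhood by $O(\delta^{-4}T^{-1/2})$ and its first term by $1+\delta$. The result holds for every $M>0$ and for all $T$ simultaneously. The method does not know $G$, $D$, $\sigma$ or $f(x^*)$.

**⋄ The optimal trade-off.** We prove matching lower bounds for all randomized first-order methods. For a neighborhood $\sigma^2/T^p$, the optimal coefficient of $GD/\sqrt T$ tends to $1$ if $p<1/2$. It is asymptotic to $\sqrt{(2p-1)\log T}$ if $p>1/2$.

**⋄ The role of the safeguard.** No safeguard computed from subgradient norms makes SPS$_{safe}$ converge on all problems. Moreover, when $G$ is unknown, no method has a nontrivial guarantee of the form $aGD+a'\sigma^2$.

## 2 Anchored Safeguarded Polyak Step Sizes

The method works in rounds. It keeps an anchor $y$, a vector $\theta$ of accumulated negative subgradients, and a running safeguard $L^2$. We write $\mathrm{clip}_R$ for the Euclidean projection onto the centered ball of radius $R$.

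**One round.** A round covers the iterations $t_0\le t<K$. Given constants $\beta,b,v_0>0$, let $u>0$ solve $u(1+u)=\sqrt K/\beta$, and define

$$
\phi(v)=\beta v\Big(1+\frac vb\Big),\qquad \bar v=bu,\qquad N=\lceil b\sqrt K\rceil .
$$

Then $\phi(\bar v)=b\sqrt K$. The round is *admissible* if

$$
\sqrt K\ge6\beta,\qquad \phi(v_0)\le b\sqrt K,\qquad N\le K-t_0 .
$$

The first two conditions say that $u\ge2$ and $v_0\le\bar v$.

> **Round$(t_0,K)$.**
>
> 1. *Calibration.* Query $x^t=y$ for the first $N$ iterations. Let $H$ be the mean of the observed values $h_{i_t}(y)$. Replace $L$ by the maximum of $L$ and the observed subgradient norms. Set $v=v_0$.
> 2. For $t=t_0+N,\dots,K-1$, query
> $$x^t=y+\frac H{L^2}\,\frac{\phi(v)}{\sqrt K}\,\theta ,$$
> and apply the first matching case.
>    - *Idle step*, if $H=0$. Change nothing.
>    - *Rejected step*, if $\|g^t\|>L$. Set $L\leftarrow2\|g^t\|$ and $v\leftarrow v_0$.
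>    - *Accepted step.* Set
> $$v\leftarrow\min\Big\{\bar v,\ v+\frac{\langle g^t,y-x^t\rangle}{H\sqrt K}\Big\},\qquad \theta\leftarrow\mathrm{clip}_{L\sqrt K}(\theta-g^t).$$

**A-SPS$_{safe}$.** The inputs are $x^0$, a safeguard $M>0$ and an integer $q\ge2$. Set

$$
\beta=1/q,\qquad b=q,\qquad v_0=q^3,\qquad m=q^8 .
$$

1. Draw $\tau$ uniformly from $\{m,\dots,2m-1\}$, independently of the samples. Take $\tau$ steps of SPS$_{safe}$.
2. Set $y=x^\tau$, $\theta=0$ and $L=\sqrt M$.
3. Run Round$(\tau,4m)$, Round$(4m,16m)$, Round$(16m,64m)$, and so on, carrying over $\theta$ and $L$.

Every iteration uses one oracle call and $O(d)$ operations. The count $T$ and the average $\bar x^T$ include the warm-start and calibration steps.

### 2.1 Theoretical Comparison with Closely Related Works

Parameter-free online methods adapt to $D$ at the price of a factor $\sqrt{\log}$ (McMahan and Orabona, 2014; Orabona and Pál, 2016). Even the unavailable choice $r=\hat\sigma^2/G$ in Table 1 leaves the factor $\sqrt{\log(e+GD/\hat\sigma^2)}$. Chen et al. (2022) use loss lower bounds within coin betting, but their worst-case guarantee retains a logarithm. Lawrence et al. (2025) remove the price of an unknown distance from high-probability sample complexity. Their method solves regularized empirical problems, so it does not give that bound with $T$ oracle calls.

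Carmon and Hinder (2024) show that a factor $\sqrt{\log}$ is unavoidable in expectation for general problems. Our results locate this obstruction: it appears precisely when one asks for a neighborhood of smaller order than $\sigma^2/\sqrt T$. Our one-dimensional lower bounds adapt their biased-coin and rare-sample constructions. The constant $\sqrt2$ has a counterpart in unconstrained online learning (Zhang et al., 2022).

### 2.2 Why adapting the safeguard is not enough

Polyak steps are correlated with the sampled subgradient, which creates a bias (Orvieto et al., 2022). Safeguards based on subgradient norms cannot correct it.

**Proposition 2.1.** *In SPS$_{safe}$, replace $M$ by any function $M_t$ of $t$ and $\|g^0\|,\dots,\|g^t\|$. There is a problem with $d=1$, $n=3$ and $G=1$ on which $\mathbb E[f(\bar x^T)-f(x^*)]\ge1/9$ for every $T$.*

This covers the floor-free moving average proposed by Oikonomou and Loizou (2025).

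### 2.3 Connections with Coin Betting

Learning a direction and a magnitude separately is the reduction of Cutkosky and Orabona (2018). Here $\theta$ supplies the direction, $v$ is a normalized wealth, and $\phi(v)$ is the stake. Limiting the magnitude to cope with an unknown $G$ follows an idea of Cutkosky (2019).

The new ingredient is the growth of $\phi$. Up to discretization errors, the normalized sum of the coin outcomes equals $\int dv/\phi(v)$. For a linear stake, this integral produces the usual logarithm. For our stake, it stays bounded however large the wealth becomes. To control the discretization errors, we use that a single gain is limited by the loss at the anchor:

$$
\langle g^t,y-x^t\rangle\le h_{i_t}(y)-h_{i_t}(x^t)\le h_{i_t}(y). \tag{2}
$$

## 3 Convergence Analysis

All proofs are in the Supplementary Material.

**Variance measure.** Jensen's inequality gives $\hat\sigma^2\le\sigma^2$. Upper bounds are therefore stronger when stated with $\hat\sigma^2$, and lower bounds are stronger when stated with $\sigma^2$.

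### 3.1 Anchored Safeguarded Method

**Theorem 3.1.** *Let $C=1300$. For every $M>0$, integer $q\ge2$ and $T\ge1$, the iterates of A-SPS$_{safe}$ satisfy*

$$
\mathbb E[f(\bar x^T)-f(x^*)]\le\Big(1+\frac Cq\Big)\frac{G_MD}{\sqrt T}+\frac{G_M}{\sqrt M}\cdot\frac{C\min\{q^4\sigma^2,\ q^8\hat\sigma^2\}}{\sqrt T}.
$$

Any fixed $q$ gives exact convergence, with linear dependence on $D$ and no logarithm. The choice $q=\lceil C/\delta\rceil$ gives the entry of Table 1. We have not optimized $C$.

If $G$ and $T$ are known, a single round gives smaller constants and allows arbitrarily small neighborhoods.

**Theorem 3.2.** *Let $s\in(0,1]$ and $\beta=\sqrt{2\log(1+1/s)}$, and suppose $\sqrt T\ge6\beta$. Run Round$(0,T)$ with $y=x^0$, $\theta=0$, $L=G$, $b=1$ and $v_0=s$. Let $u\ge2$ solve $u(1+u)=\sqrt T/\beta$. Then*

$$
\mathbb E[f(\bar x^T)-f(x^*)]\le\Big(\beta+\frac\beta{2(u-1)}+15\Big)\frac{GD}{\sqrt T}+\frac{s\,\hat\sigma^2}{\sqrt T}.
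$$

If $\sqrt T<6\beta$, returning $x^0$ gives an error of at most $6\beta GD/\sqrt T$. For $s=1$, the two cases together give $(17GD+\hat\sigma^2)/\sqrt T$.

### 3.2 Optimality

In this subsection, a *method* is any measurable, possibly randomized rule that makes $T$ oracle calls and returns a point $\hat x$. It is given $d$, $x^0$ and $T$, and it accesses the finite sum only through the oracle answers.

Let $A_T(s)$ be the infimum of all $A$ for which some method that knows $G$ guarantees

$$
\mathbb E[f(\hat x)-f(x^*)]\le\frac{AGD+s\sigma^2}{\sqrt T} \tag{3}
$$

on every problem, in every dimension.

**Theorem 3.3.** *The following statements hold. They remain true if $\sigma^2$ is replaced by $\hat\sigma^2$ in (3).*

1. *Up to absolute constants, uniformly over $T\ge1$ and $s>0$,*
$$A_T(s)\asymp\min\big\{\sqrt T,\ \sqrt{\log(e+1/s)}\big\}.$$
2. *For every $s>0$, $A_T(s)\ge\sqrt{T/(T+1)}$. As $s\to\infty$, $A_T(s)\le1+O(s^{-1/8})$ uniformly in $T$.*
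3. *If $s\to0$ and $\log(1/s)=o(T)$, then $A_T(s)=(1+o(1))\sqrt{2\log(1/s)}$.*

Substituting $s=T^{1/2-p}$ exhibits a threshold.

**Corollary 3.4 (Polynomial neighborhoods).** *As $T\to\infty$, the best coefficient of $GD/\sqrt T$ compatible with the neighborhood $\sigma^2/T^p$ is*

$$
\begin{cases}1+o(1),&p<1/2,\\ \Theta(1),&p=1/2,\\ (1+o(1))\sqrt{(2p-1)\log T},&p>1/2.\end{cases}
$$

Finally, the dependence of Theorem 3.1 on a safeguard is necessary.

**Proposition 3.5 (Unknown Lipschitz constant).** *Fix $T$ and a method that is not given $G$.*

1. *Its expected error cannot be bounded on all problems by $aGD+a'\sigma^2$ with $a<1$ and $a'<\infty$.*
2. *Suppose that its expected error is at most $G_M(AD+s\sigma^2/\sqrt M)/\sqrt T$ on all problems, for some $M>0$ and $0<A\le\sqrt T/4$. Then $As\ge3/128$.*

## 4 Conclusion and Future Directions

Loss lower bounds suffice to match the rate of the ideal stochastic Polyak method up to an additive term of order $\hat\sigma^2/\sqrt T$. Any term of smaller order forces an unbounded leading constant, whose growth we have identified.

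Our results are theoretical. The constant and the warm start in Theorem 3.1 are large, so it improves on (1) only when $\sigma>0$ and $T$ is large enough. We have not determined the exact value of $A_T(s)$ at intermediate $s$. It also remains open whether plain SSM, or the last iterate of a momentum method, can attain the same trade-off.

# Supplementary Material

## A Proofs

Write $e_t=h_{i_t}(x^t)-h_{i_t}(x^*)$. Since $i_t$ is independent of $x^t$, convexity gives

$$
\mathbb E[f(\bar x^T)-f(x^*)]\le\frac1T\,\mathbb E\sum_{t<T}e_t . \tag{4}
$$

### A.1 Proof of Proposition 2.1

Take $f_1=f_2=|x|$, $f_3=|x-1|$, $\ell_i^*=0$ and $x^0=1/3$. Select the subgradient $1$ at the kinks. Every subgradient norm is then $1$, so $M_t$ is deterministic. The update is

$$
x^{t+1}=x^t-\frac{x^t-\mathbf 1\{i_t=3\}}{\max\{1,M_t\}} .
$$

By induction, $\mathbb Ex^t=1/3$ for all $t$. The minimizer is $0$, and Jensen's inequality gives $\mathbb Ef(\bar x^T)-f(0)\ge f(1/3)-f(0)=1/9$. ∎

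### A.2 Preliminary Lemmas

For an admissible round, define

$$
\kappa=\frac u{u-1}\le2,\qquad \xi_0=\frac1\beta\log\Big(1+\frac b{v_0}\Big)+\frac{\kappa\beta}2+\frac{2v_0}{b\sqrt K}.
$$

**Lemma A.1 (Quadratic stakes).** *Let $J\le K$ and $c_0,\dots,c_{J-1}\in[-1,1]$. Starting from $v_0$, define $v_{j+1}=\min\{\bar v,\ v_j+\phi(v_j)c_j/\sqrt K\}$. Then $0<v_j\le\bar v$ for all $j$, and*

$$
-\sum_j\phi(v_j)c_j\le v_0\sqrt K, \tag{5}
$$

$$
\frac1{\sqrt K}\sum_jc_j\le\xi_0+\frac5{bK}\sum_j[\phi(v_j)c_j]_+ . \tag{6}
$$

*Proof.* Put $\Delta_j=\phi(v_j)c_j/\sqrt K$. If $0<v_j\le\bar v$, then

$$
\frac{|\Delta_j|}{v_j}\le\frac{\beta(1+u)}{\sqrt K}=\frac1u\le\frac12 .
$$

This proves $0<v_j\le\bar v$ by induction. Since $0<v_J\le v_0+\sum_j\Delta_j$, we also obtain (5).

Let $\Psi(v)=\beta^{-1}\log\frac v{v+b}$. This function is negative and concave, and $\Psi'=1/\phi$. Let

$$
F(z)=z-\log(1+z)=\int_0^z\frac w{1+w}\,dw .
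$$

For $|z|\le1/u$ we have $0\le F(z)\le\kappa z^2/2$. As $c_j/\sqrt K=\Psi'(v_j)\Delta_j$, it follows that

$$
\begin{aligned}
\frac{c_j}{\sqrt K}-\Psi(v_j+\Delta_j)+\Psi(v_j)
&=\frac1\beta\Big[F\Big(\frac{\Delta_j}{v_j}\Big)-F\Big(\frac{\Delta_j}{v_j+b}\Big)\Big]\\
&\le\frac{\kappa\beta}{2K}\Big(1+\frac{v_j}b\Big)^2c_j^2\\
&\le\frac\kappa K\Big(\frac\beta2+\frac{\phi(v_j)|c_j|}b\Big).
\end{aligned}
$$

The last step uses $|c_j|\le1$ and

$$
\beta(1+v/b)^2=\beta+\beta v/b+\phi(v)/b\le\beta+2\phi(v)/b .
$$

By concavity, the cap at $\bar v$ costs at most

$$
\Psi(v_j+\Delta_j)-\Psi(v_{j+1})\le\Psi'(\bar v)[\Delta_j]_+=\frac{[\phi(v_j)c_j]_+}{bK}.
$$

Let $P=\sum_j[\phi(v_j)c_j]_+$. By (5), $\sum_j\phi(v_j)|c_j|\le2P+v_0\sqrt K$. Add the two one-step estimates, sum over $j$, and use $\Psi(v_J)<0$:

$$
\frac1{\sqrt K}\sum_jc_j\le-\Psi(v_0)+\frac{\kappa\beta}2+\frac{\kappa(2P+v_0\sqrt K)+P}{bK}.
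$$

Since $\kappa\le2$, this implies (6). ∎

The next lemma handles a calibration that underestimates the loss at the anchor.

**Lemma A.2 (Calibration).** *Let $Z_0,\dots,Z_N$ be nonnegative and i.i.d., and let $H=\frac1N\sum_{j=1}^NZ_j$. Then*

$$
\mathbb E\big[\mathbf 1\{H>0\}\min\{Z_0/H,N\}\big]\le2,\qquad \mathbb P(H=0<Z_0)\le\frac1{N+1}.
$$

*Proof.* Let $U=Z_0/(Z_0+NH)$, with $0/0=0$. By symmetry, $\mathbb EU\le1/(N+1)$. If $H>0$, then

$$
\min\{Z_0/H,N\}=\frac{NZ_0}{\max\{NH,Z_0\}}\le2NU .
$$

If $H=0<Z_0$, then $U=1$. Taking expectations proves both claims. ∎

Let $\mathcal F$ be the information available when the first round starts. For A-SPS$_{safe}$ it is generated by $\tau,i_0,\dots,i_{\tau-1}$, and in Theorem 3.2 it is trivial. Given $\mathcal F$, the anchor and the schedule of rounds are fixed, and the remaining indices are i.i.d.

Put $r=\|y-x^*\|$. To each round attach the variable

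$$
\xi=\xi_0+\frac5{bK}\sum_{t=t_0+N}^{K-1}\mathbf 1\{H>0\}\min\{h_{i_t}(y)/H,\ N\}.
$$

An idle step has $x^t=y$, so it satisfies $e_t\le Gr\,\mathbf 1\{H=0<h_{i_t}(y)\}$. For each round, even one that is cut off at time $T$, Lemma A.2 therefore gives

$$
\mathbb E[\xi\mid\mathcal F]\le\xi_0+\frac{10}b,\qquad
\mathbb E\Big[\sum_{\text{idle }t<T}e_t\,\Big|\,\mathcal F\Big]\le\frac{GrK}{N+1}\le\frac{Gr\sqrt K}b. \tag{7}
$$

Now stop either method after $T$ calls. A *block* is a maximal run of consecutive accepted steps. It lies within one round, has constant $L$, and starts with $v=v_0$.

Let $\Theta_l=L\sqrt K$ be the clipping radius of block $l$, and let $\xi^{(l)}$ be the variable $\xi$ of its round. Between two blocks, either $L$ more than doubles or $K$ is multiplied by at least four. Neither ever decreases, so

$$
\Theta_{l+1}\ge2\Theta_l . \tag{8}
$$

**Lemma A.3 (Accepted steps).** *Let $\mathcal A$ be the set of accepted steps, let $\theta$ be the final accumulated vector, and let $\Xi=\sum_l\Theta_l\xi^{(l)}$.*

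1. *Every query in a round satisfies $\|x^t-y\|\le Hb\sqrt K/L$, where $L$ is the value before that query.*
2. *On every block, $\sum_t\langle g^t,x^t-y\rangle\le Hv_0\sqrt K$.*
3. *$\|\theta\|^2\le\sum_{t\in\mathcal A}\|g^t\|^2+2\sum_l\Theta_l^2\xi^{(l)}$.*
4. *$\|\theta+\sum_{t\in\mathcal A}g^t\|\le2\Xi$. If there is only one block, the bound improves to $\Xi$.*

*Proof.* Let $\theta^t$ and $v^t$ denote the values before query $t$. Clipping ensures $\|\theta^t\|\le L\sqrt K$ at all times. For an accepted step, define

$$
c_t=-\frac{\langle g^t,\theta^t\rangle}{L^2\sqrt K}\in[-1,1].
$$

Then $\langle g^t,y-x^t\rangle=H\phi(v^t)c_t$, so on each block the wealth follows the recursion of Lemma A.1. Hence $0<\phi(v^t)\le b\sqrt K$, which proves part 1. Part 2 is (5).

By (2), $\phi(v^t)c_t\le\min\{h_{i_t}(y)/H,N\}$. For every initial segment $I$ of block $l$, (6) now gives

$$
-\sum_{t\in I}\langle g^t,\theta^t\rangle=\frac{\Theta_l^2}{\sqrt K}\sum_{t\in I}c_t\le\Theta_l^2\xi^{(l)}. \tag{9}
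$$

For $t\in\mathcal A$, let $l(t)$ be its block, and let $\pi_t=\|\theta^t-g^t-\theta^{t+1}\|$ be the length removed by clipping. If $\pi_t>0$, then $\|\theta^{t+1}\|=\Theta_{l(t)}$ and $\|\theta^t-g^t\|=\Theta_{l(t)}+\pi_t$. In all cases,

$$
\|\theta^{t+1}\|^2+2\Theta_{l(t)}\pi_t\le\|\theta^t\|^2-2\langle g^t,\theta^t\rangle+\|g^t\|^2 .
$$

Sum over the accepted steps up to $t$ and use (9):

$$
\|\theta^{t+1}\|^2+2\sum_{t'\in\mathcal A,\,t'\le t}\Theta_{l(t')}\pi_{t'}
\le\sum_{t'\in\mathcal A,\,t'\le t}\|g^{t'}\|^2+2\sum_{l\le l(t)}\Theta_l^2\xi^{(l)}. \tag{10}
$$

This proves part 3.

Suppose clipping occurs in block $j$, and apply (10) at the last such step $t$ of that block. There $\|\theta^{t+1}\|^2=\Theta_j^2$. The first sum on the right is at most $KL^2=\Theta_j^2$, because $t<K$ and $L$ never decreases. Therefore

$$
\sum_{t\in\text{block }j}\pi_t\le\sum_{l\le j}\frac{\Theta_l}{\Theta_j}\,\Theta_l\xi^{(l)} .
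$$

This also holds if the block has no clipping. Summing over $j$ and using (8) gives $\sum_t\pi_t\le2\Xi$, or $\sum_t\pi_t\le\Xi$ for one block. Finally, $\|\theta+\sum_{\mathcal A}g^t\|\le\sum_t\pi_t$ by the triangle inequality. ∎

The last lemma concerns the warm start. Its first inequality comes from the proof of (1) by Oikonomou and Loizou (2025). Define

$$
\rho_i(x)=\frac{h_i(x)}{\max\{\|g_i(x)\|,\sqrt M\}},\qquad \rho(x)=\mathbb E_i\rho_i(x),\qquad R_k^2=D^2+\frac1M\sum_{t<k}h_{i_t}(x^*)^2 .
$$

**Lemma A.4 (Warm start).** *Along SPS$_{safe}$, with $d_t=\max\{\|g^t\|^2,M\}$,*

$$
\|x^k-x^*\|^2+\sum_{t<k}\frac{e_t^2}{d_t}\le R_k^2 . \tag{11}
$$

*Let $S=\min\{q^4\sigma^2,q^8\hat\sigma^2\}$ and $\bar R=D+2S/\sqrt M$. In A-SPS$_{safe}$,*

$$
\mathbb ER_\tau\le\bar R,\qquad \mathbb E\rho(y)\le\frac{\bar R}{q^4}+\frac{\hat\sigma^2}{\sqrt M}.
$$

*Proof.* Put $a=h_{i_t}(x^t)\ge0$. Convexity and $\|g^t\|^2\le d_t$ give

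$$
\|x^{t+1}-x^*\|^2-\|x^t-x^*\|^2\le\frac{a^2-2ae_t}{d_t}=\frac{h_{i_t}(x^*)^2-e_t^2}{d_t}.
$$

Summing and using $d_t\ge M$ proves (11).

Jensen's inequality and the bound $\|\cdot\|_2\le\|\cdot\|_1$ give

$$
\mathbb E\Big(\sum_{t<2m}h_{i_t}(x^*)^2\Big)^{1/2}\le\min\{\sqrt{2m}\,\sigma^2,\ 2m\hat\sigma^2\}\le2S .
$$

Hence $\mathbb ER_\tau\le\mathbb ER_{2m}\le\bar R$.

For the last claim, consider the SPS$_{safe}$ trajectory continued for $2m$ steps. It is independent of $\tau$, so $\mathbb E\rho(y)=\frac1m\sum_{t=m}^{2m-1}\mathbb E\rho_{i_t}(x^t)$ along this trajectory. Moreover,

$$
\rho_{i_t}(x^t)\le\frac{|e_t|}{\sqrt{d_t}}+\frac{h_{i_t}(x^*)}{\sqrt M}.
$$

By Cauchy–Schwarz and (11), the first terms have average at most $R_{2m}/\sqrt m$. Taking expectations finishes the proof. ∎

### A.3 Proof of Theorem 3.1

Round $k\ge1$ has $K_k=4^km$, so $\sqrt{K_k}=2^kq^4$ and $N=q\sqrt{K_k}\le K_k/2$. Its length is at least $K_k/2$. Also $\sqrt{K_k}\ge6\beta$ and $\phi(v_0)=q^2(1+q^2)\le q\sqrt{K_k}$. Thus every round is admissible, and

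$$
\xi_0\le q\log(1+q^{-2})+\frac1q+\frac1{q^2}\le\frac3q,\qquad \mathbb E[\xi\mid\mathcal F]\le\frac{13}q .
$$

Write $R=R_\tau$. It is $\mathcal F$-measurable, and $r\le R$ by (11). If $T\le\tau$, then (11) and Cauchy–Schwarz give $\sum_{t<T}e_t\le G_MR\sqrt T$. In Steps 1 to 3, assume $T>\tau$.

**Step 1: geometric sums.** Each $K_k$ is at most four times the starting time of its round. The rounds that start before $T$ therefore satisfy

$$
K_k\le4T,\qquad \sum_k\sqrt{K_k}\le4\sqrt T . \tag{12}
$$

We always have $L\le2G_M$, so every $\Theta_l\le4G_M\sqrt T$. By (8), the radii of the blocks of round $k$ sum to at most $4G_M\sqrt{K_k}$. Consequently,

$$
\mathbb E[\Xi\mid\mathcal F]\le16\,G_M\sqrt T\cdot\frac{13}q . \tag{13}
$$

**Step 2: the cost of one round.** Let $\hat\rho$ be the mean of $\rho_{i_t}(y)$ over the calibration steps, and let $L_0$ be the value of $L$ just after them. If time $T$ interrupts the calibration, define $H$, $\hat\rho$ and $L_0$ using all $N$ samples. Then

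$$
\mathbb E[\hat\rho\mid\mathcal F]=\rho(y),\qquad H\le\min\{L_0,G_M\}\,\hat\rho .
$$

*Calibration steps.* Since $e_t\le h_{i_t}(y)$, they contribute at most $NH\le qG_M\sqrt K\,\hat\rho$.

*Rejected steps.* Let $L_t$ be the value of $L$ before step $t$. Convexity and Lemma A.3(1) give

$$
e_t\le\|g^t\|\,r+Hq\sqrt K\,\frac{\|g^t\|}{L_t}.
$$

The numbers $2\|g^t\|/L_t=L_{t+1}/L_t$ exceed $2$, so their sum is at most their product. If the round has a rejection, this product is at most $2G/L_0$. The second terms therefore sum to at most $qG_M\sqrt K\,\hat\rho$.

Each rejected norm is more than twice the preceding one. Hence the first terms sum to at most $2Gr$ over the entire run.

*Accepted steps.* Convexity gives

$$
e_t\le\langle g^t,x^t-y\rangle+\langle g^t,y-x^*\rangle .
$$

By Lemma A.3(2), the first terms sum to at most $q^3\hat\rho\,\Theta_l$ on block $l$. They thus sum to at most $4q^3G_M\sqrt K\,\hat\rho$ on the round. By Lemma A.3(4), the second terms sum to at most $r(\|\theta\|+2\Xi)$ over the entire run.

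Since $2q+4q^3\le5q^3$, these estimates give

$$
\sum_{t<T}e_t\le\Big[\sum_{t<\tau}e_t+r\|\theta\|\Big]+2R\,\Xi+2GR+\sum_{\text{idle }t<T}e_t+5q^3G_M\sum_k\sqrt{K_k}\,\hat\rho_k . \tag{14}
$$

**Step 3: the leading term.** Lemma A.3(3) gives

$$
\|\theta\|^2\le G_M^2(T-\tau)+8G_M\sqrt T\,\Xi .
$$

Apply Cauchy–Schwarz twice, using $d_t\le G_M^2$ and (11):

$$
\begin{aligned}
\sum_{t<\tau}e_t+r\|\theta\|
&\le G_M\sqrt\tau\Big(\sum_{t<\tau}\frac{e_t^2}{d_t}\Big)^{1/2}+r\|\theta\|\\
&\le R\sqrt{G_M^2\tau+\|\theta\|^2}\\
&\le R\big(G_M\sqrt T+4\Xi\big).
\end{aligned}
$$

**Step 4: expectations.** Substitute this estimate in (14). Using (7), (12), (13) and $\sqrt T\ge q^4$, we obtain

$$
\mathbb E\Big[\sum_{t<T}e_t\,\Big|\,\mathcal F\Big]\le G_M\sqrt T\Big[\Big(1+\frac{1248}q+\frac2{q^4}+\frac4q\Big)R+20q^3\rho(y)\Big].
$$

This inequality also holds when $T\le\tau$. By Lemma A.4,

$$
\mathbb E\sum_{t<T}e_t\le G_M\sqrt T\Big[\Big(1+\frac{1273}q\Big)\Big(D+\frac{2S}{\sqrt M}\Big)+\frac{20q^3\hat\sigma^2}{\sqrt M}\Big].
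$$

For $q\ge2$, we have $2(1+1273/q)\le1275$ and $20q^3\hat\sigma^2\le10S$. The theorem follows from (4). ∎

### A.4 Proof of Theorem 3.2

The round is admissible, since $\phi(s)\le2\beta\le\sqrt T$ and $\lceil\sqrt T\rceil\le T$. Because $L=G$, no step is rejected and there is at most one block. Its radius is $G\sqrt T$.

The calibration steps contribute at most $(\sqrt T+1)GD$. By (7), the idle steps contribute at most $GD\sqrt T$ in expectation. By parts 2 and 4 of Lemma A.3 and the bound $\|\theta\|\le G\sqrt T$, the accepted steps contribute at most

$$
sH\sqrt T+GD\sqrt T\,(1+\xi).
$$

We have $\mathbb EH\le\hat\sigma^2+GD$. The choice of $\beta$ and (7) give

$$
\mathbb E\xi\le\frac\beta2+\frac{\kappa\beta}2+\frac{2s}{\sqrt T}+10 .
$$

Adding these bounds and using $s\le1$,

$$
\mathbb E\sum_{t<T}e_t\le\Big(\frac{(1+\kappa)\beta}2+14+\frac3{\sqrt T}\Big)GD\sqrt T+s\hat\sigma^2\sqrt T .
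$$

Finally, $(1+\kappa)/2=1+1/(2(u-1))$ and $\sqrt T\ge6\beta>7$. The claim follows from (4). ∎

### A.5 Proof of Theorem 3.3

We prove the upper bounds with $\hat\sigma^2$ and the lower bounds with $\sigma^2$. This covers both versions of the theorem.

#### A.5.1 Upper bounds

Returning $x^0$ shows that $A_T(s)\le\sqrt T$. For $s\le1$, Theorem 3.2 and the remark after it give $A_T(s)\le6\beta+15$. Since $A_T(s)$ is non-increasing in $s$, the upper bound of part 1 follows.

For part 2, apply Theorem 3.1 with $M=G^2$ and $q=\lfloor(s/C)^{1/8}\rfloor$.

In the regime of part 3, both $\beta$ and $u$ tend to infinity. Theorem 3.2 then gives $A_T(s)\le(1+o(1))\sqrt{2\log(1/s)}$.

#### A.5.2 The lower bound in part 2

We use a randomly rotated form of the classical construction (Nemirovski and Yudin, 1983; see Drori and Teboulle, 2016, for the sharp constant).

Let $w_1,\dots,w_{T+1}$ be a uniformly random orthonormal family in $\mathbb R^d$, and let $a=(T+1)^{-1/2}$. Take $n=1$, $x^0=0$, $\ell_1^*=0$ and

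$$
f(x)=\max\big\{0,\ \|x\|-2,\ a-\langle w_1,x\rangle,\ \dots,\ a-\langle w_{T+1},x\rangle\big\}.
$$

With $x^*=a\sum_jw_j$, we have $G=D=1$ and $f(x^*)=\sigma^2=0$. The oracle returns the gradient of the first maximal piece.

Fix the internal randomness of the method. For each of the $(T+3)^T$ sequences $J$ of pieces, let $\hat x_J$ be the output when call $t$ is answered using piece $J_t$. On transcripts that cannot occur, extend the method in any measurable way. Choose an index $j(J)$ whose affine piece does not appear in $J$.

The point $\hat x_J$ depends only on the $T$ vectors other than $w_{j(J)}$. Given those vectors, $w_{j(J)}$ is uniform on the unit sphere of a subspace of dimension $d-T$. Hence

$$
Y_J=|\langle w_{j(J)},\hat x_J\rangle|\,\mathbf 1\{\|\hat x_J\|\le3\}
\quad\text{satisfies}\quad \mathbb EY_J\le\frac3{\sqrt{d-T}} .
$$

The actual output equals $\hat x_J$ for some $J$, and $f(x)\ge1\ge a$ whenever $\|x\|>3$. Thus $f(\hat x)\ge a-\sum_JY_J$. Averaging (3) over the random family gives

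$$
\frac A{\sqrt T}\ge a-\frac{3(T+3)^T}{\sqrt{d-T}} .
$$

Letting $d\to\infty$ yields $A\ge\sqrt{T/(T+1)}$.

#### A.5.3 The lower bounds in parts 1 and 3

Take $d=1$, $G=1$, $x^0=0$ and zero lower bounds. The sampled loss is $|x-\zeta|$, where $\zeta\in\{0,1\}$ and $\mathbb P_\mu(\zeta=1)=(1+\mu)/2$. For rational $\mu\in(-1,1)$, this is a uniform finite sum with $\sigma^2\le1$.

Fix a method satisfying (3), and let $p(\mu)=\mathbb E_\mu\min\{|\hat x|,1\}$. Averaging over its internal randomness, we can write $p(\mu)=\mathbb E_\mu\varphi(\zeta_0,\dots,\zeta_{T-1})$ for a fixed function $\varphi$ with values in $[0,1]$. In particular, $p$ is a polynomial.

With parameter $-\nu<0$, the minimizer is $0$, so $D=0$, and $f(x)-f(0)\ge\nu|x|$. With parameter $\mu>0$, the minimizer is $1$, so $D=1$, and $f(x)-f(1)\ge\mu|x-1|$. Therefore (3) implies

$$
p(-\nu)\le\frac s{\nu\sqrt T},\qquad A+s\ge\mu\sqrt T\,\big(1-p(\mu)\big). \tag{15}
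$$

By continuity, these inequalities hold for all $\mu,\nu\in(0,1)$. Put $\Lambda=\log(1/s)$.

*Part 1.* If $\Lambda<4$, the bound $A\ge1/\sqrt2$ from part 2 suffices. Otherwise, let

$$
\omega=\min\{\sqrt T/2,\ \sqrt\Lambda/4\}\ge\frac12,\qquad \mu=\nu=\frac\omega{\sqrt T}\le\frac12 .
$$

The one-sample $\chi^2$ divergence of $\mathbb P_\mu$ from $\mathbb P_{-\mu}$ is $4\mu^2/(1-\mu^2)\le16\mu^2/3$. Cauchy–Schwarz and (15) give

$$
p(\mu)^2\le p(-\mu)\,e^{16\omega^2/3}\le2s\,e^{\Lambda/3}\le2e^{-8/3}<\frac14 .
$$

Hence $A\ge\omega/2-s\ge\omega/4$, as required.

*Part 3.* Fix $\eta\in(0,1)$, and take $\mu=(1-\eta)\sqrt{2\Lambda/T}$ and $\nu=1/\sqrt T$. Then $\mu\to0$, $\nu=o(\mu)$ and $p(-\nu)\le s$.

Let $Z$ be the log-likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_{-\nu}$ on the $T$ samples. It is a sum of $T$ independent terms, each of size $O(\mu)$. A second-order expansion of the Bernoulli relative entropy gives

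$$
\mathbb E_\mu Z=(1+o(1))\frac{T(\mu+\nu)^2}2=(1+o(1))(1-\eta)^2\Lambda ,
$$

and $\operatorname{Var}_\mu Z=O(\Lambda)$. By a change of measure and Chebyshev's inequality,

$$
p(\mu)\le\mathbb P_\mu\big(Z>(1-\eta)\Lambda\big)+e^{(1-\eta)\Lambda}p(-\nu)\le O_\eta(1/\Lambda)+s^\eta\longrightarrow0 .
$$

Now (15) gives $A\ge(1-\eta-o(1))\sqrt{2\Lambda}$, uniformly over methods. Since $\eta$ is arbitrary, the proof is complete. ∎

### A.6 Proof of Proposition 3.5

Take $d=1$, $x^0=0$ and zero lower bounds. Fix $\delta>0$ and consider two problems.

*Problem I* has the single loss $[1-\delta x]_+$. Its Lipschitz constant is $\delta$, and the minimizer $x^*=1/\delta$ gives $D=1/\delta$ and $\sigma^2=0$. Let $\varepsilon_{\rm I}$ be the expected error on this problem. Since $[1-\delta x]_+\ge1-\delta[x]_+$,

$$
\mathbb E_{\rm I}[\hat x]_+\ge\frac{1-\varepsilon_{\rm I}}\delta .
$$

*Problem II* has $2T-1$ copies of that loss and one copy of $G[x]_+$, where $G\ge4T\delta$. It satisfies $f(x)-f(0)\ge G[x]_+/(4T)$, so $D=0$ and $\sigma^2\le1$.

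With probability $(1-\frac1{2T})^T\ge\frac12$, the last loss is never sampled. On this event, the run has the same conditional law as a run on Problem I. The expected error on Problem II therefore satisfies

$$
\varepsilon_{\rm II}\ge\frac{G(1-\varepsilon_{\rm I})}{8T\delta}. \tag{16}
$$

For part 1, the assumed guarantee gives $\varepsilon_{\rm I}\le a<1$ and $\varepsilon_{\rm II}\le a'$. This contradicts (16) as $G\to\infty$.

For part 2, take $\delta=4A\sqrt{M/T}\le\sqrt M$ and $G\ge\max\{4T\delta,\sqrt M\}$. The assumed guarantee gives $\varepsilon_{\rm I}\le1/4$ and $\varepsilon_{\rm II}\le sG/\sqrt{MT}$. On the other hand, (16) gives $\varepsilon_{\rm II}\ge3G/(128A\sqrt{MT})$. Hence $As\ge3/128$. ∎
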